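# Can Label Ranks Recover Class-Priors in Single-Positive Multi-Label Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

In single-positive multi-label learning (SPMLL), each training example reveals one of its relevant labels. Liu, Xu, Wang and Geng estimate the class-priors from the highest-scored examples of each label, with an error governed by the impurity of this top bin. Their guarantee requires the annotated positives to be a random sample of all positives. We show that it can fail under the usual protocol of revealing a uniformly chosen relevant label. We propose RIPE, i.e., Rank-Induced Prior Estimation, which also uses the rank of the revealed label. Its error bound contains the earlier bound as a special case and remains valid without the sampling assumption. Under uniform annotation, a classifier that ranks the labels of each example correctly gives error $O(\sqrt{k\pi_j/n})$, even if every bin is impure. Here $\pi_j$ is the prior, $n$ is the sample size, and $k$ bounds the number of relevant labels. We determine exactly which priors are compatible with the observed distribution, and we prove matching minimax lower bounds.

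## 1 Introduction

Multi-label learning predicts a set of relevant labels for each instance. Complete label sets are costly to collect, so SPMLL [1, 2] asks for one relevant label per example. Benchmarks usually choose that label uniformly from the true set [3].

The CRISP method of Liu et al. [4] estimates the prior $\pi_j$ of each label and inserts it into a risk estimator. Its main guarantee [4, Theorem 4.1] adapts best bin estimation [5]. Given a classifier $f$, let $q_j^p(z)$ and $q_j^n(z)$ be the fractions of positives and negatives with $f^j(x)\ge z$, and let $z^\star$ minimize $q_j^n/q_j^p$. Let $n_j^p$ count the examples annotated with $j$. The guarantee is that, with probability at least $1-\delta$,

$$
\pi_j-c_1D\le\hat\pi_j\le\pi_j+(1-\pi_j)\frac{q_j^n(z^\star)}{q_j^p(z^\star)}+c_2D,
\qquad
D=\frac{1}{q_j^p(z^\star)}\left(\sqrt{\frac{\log(4/\delta)}{2n}}+\sqrt{\frac{\log(4/\delta)}{2n_j^p}}\right).
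\tag{1}
$$

This bound has three limitations. First, its proof treats the examples annotated with $j$ as draws from the distribution of all positives, an assumption called *selected completely at random* (SCAR). Uniform annotation generally violates SCAR, because a label is revealed more often when it has few competitors. Second, the bias vanishes only if some bin is pure. Third, the proof takes $f$ to be fixed, whereas the algorithm trains it on the same sample.

We address all three. The main idea is to use *which* label was revealed when $j$ was not. Our contributions are as follows.

- **Methodologically**, we construct a pseudo-label whose conditional mean is never below the hidden label. Under uniform annotation, it is unbiased whenever the labels are ranked correctly.
- **Theoretically**, we strengthen (1) under its own assumptions and extend it to annotators that violate SCAR (Theorem 4.2). No reduction to positive-unlabeled data can achieve this guarantee (Proposition 5.1). Both the limiting bias and the rate are optimal (Theorems 5.2 and 5.3).

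## 2 Related Work

Prior estimation from positive and unlabeled (PU) data usually assumes SCAR together with irreducibility or a pure region [5, 6, 7]. Such estimators also serve as subroutines in weakly supervised multi-label learning [4, 8]. Irreducibility can be replaced by conditional independence of features [9], or by a supplied upper bound on the posterior that is tight somewhere [10]. The latter result, due to Zhu et al., is the closest to ours under SCAR, and our weighted ratio has the same form as theirs. We obtain the weights from the single-positive annotations themselves. Bekker et al. [11] study PU learning without SCAR through propensity scores.

In SPMLL, Xu et al. [2] give a risk estimator that involves the unknown label posteriors. Wydmuch et al. [12] show that picking one label distorts the label marginals. Cohen et al. [13] prove precision and recall guarantees for deterministic label sets under uniform annotation. Our target is the class-prior, and we allow random label sets and biased annotators.

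Two ingredients are classical. The statistic $2\,\mathrm{rank}-1$ is the serial-number estimator of a population size [14]. For uniform annotation, the envelope $\sum_l\min(\eta_j,\eta_l)$ of Section 5.2 and the nested sets attaining it come from possibility theory; see Dubois, Prade and Smets [15]. We extend that construction to biased annotators and turn it into an estimator with optimal finite-sample error. Our bound on annotator bias is in the spirit of Rosenbaum's sensitivity model [16]. The proofs use offset symmetrization [17] and the standard second-moment method for mixtures.

## 3 Preliminaries

Let $x$ be an instance in a Euclidean space, let $\emptyset\ne Y\subseteq[c]$ be its label set, and let $\gamma\in Y$ be the revealed label. We observe $n$ independent copies of $(x,\gamma)$. Write

$$
y_j=\mathbf 1(j\in Y),\quad \pi_j=\mathbb E y_j,\quad p_j(x)=\mathbb E[y_j\mid x],\quad \eta_j(x)=\mathbb P(\gamma=j\mid x),\quad s_j=\mathbb P(\gamma=j).
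$$

Fix a label $j$ with $s_j>0$. SCAR holds for $j$ if $x$ has the same law given $\gamma=j$ as given $j\in Y$. Equivalently, $p_j$ is a constant multiple of $\eta_j$.

For $\Gamma\in[1,\infty)$, the annotator is **$\Gamma$-balanced** if

$$
\mathbb P(\gamma=l\mid x,Y)\le\Gamma\,\mathbb P(\gamma=l'\mid x,Y)\qquad\text{for all }l,l'\in Y.
$$

These probabilities are unknown and may depend on both $x$ and $Y$. Only $\Gamma$ is known. Uniform annotation is the case $\Gamma=1$, and $\Gamma=\infty$ denotes no restriction.

Let $\mathcal F$ be a class of classifiers with values in $[0,1]^c$, with the usual measurability conventions. The *pattern* of $f$ on $n$ points lists the signs of all $f^l(x_i)-f^{l'}(x_{i'})$ and, if $\Gamma<\infty$, of all $f^l(x_i)-\Gamma f^{l'}(x_i)$. Let $\mathcal N$ be the largest number of patterns that $\mathcal F$ produces on $n$ points. Then $\mathcal N\le|\mathcal F|$. If $\Gamma=1$ and the logits are linear in $d$ parameters, counting the faces of a hyperplane arrangement gives $\log\mathcal N=O(d\log(nc))$.

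## 4 The Proposed Method

### 4.1 The RIPE Algorithm

For a set $A=A(x)\subseteq[c]\setminus\{j\}$ of competing labels, define the pseudo-label

$$
\phi=\mathbf 1(\gamma\notin A)+\Gamma|A|\,\mathbf 1(\gamma=j).
\tag{2}
$$

**Lemma 4.1.** *For a $\Gamma$-balanced annotator, $\mathbb E[\phi\mid x,Y]\ge y_j$. If $\Gamma=1$, then*

$$
\mathbb E[\phi\mid x,Y]-y_j=\frac{y_j|A\setminus Y|+(1-y_j)|Y\setminus A|}{|Y|}.
\tag{3}
$$

Given $f$ and an integer depth $r\ge0$, let $A$ consist of the labels $l$ with $f^l(x)>\Gamma f^j(x)$. If there are more than $r$, keep the $r$ highest-scored ones, breaking ties by index. Call the resulting pseudo-label $\phi^{f,r}$. It lies in $[0,1+\Gamma r]$, and $\phi^{f,0}\equiv1$. When $\Gamma=\infty$, we use only $r=0$ and set $\Gamma\cdot0=0$.

For the bin $S_z=\{x:f^j(x)\ge z\}$, define

$$
\hat v=\frac1n\sum_{i=1}^n\phi^{f,r}(x_i,\gamma_i)\mathbf 1(x_i\in S_z),
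\qquad
\hat q=\frac1{n_j^p}\sum_{i:\gamma_i=j}\mathbf 1(x_i\in S_z).
$$

At depth zero, $\hat v/\hat q$ is the ratio used by CRISP. When $q_j^p(z)>0$, define the bias

$$
b_j(f,r,z)=\frac{\mathbb E[(\phi^{f,r}-y_j)\mathbf 1(x\in S_z)]}{q_j^p(z)}\ge0.
$$

Fix a finite set $T$ of depths and $\delta\in(0,1)$. For $u,q\in(0,1]$, put

$$
L(q)=\log\frac{16|T|\,\mathcal N\log_2^2(2/q)}{\delta},
\qquad
\Delta_r(u,q)=\sqrt{\frac{2L(q)}q}\left(\frac1{\sqrt{n_j^p}}+\sqrt{\frac{1+\Gamma r}{nu}}\right).
$$

Our upper confidence bound is

$$
U(f,r,z)=\sup\left\{u\in(0,1]:u\bigl(1-4\Delta_r(u,\hat q)\bigr)\le\hat v/\hat q\right\},
\tag{4}
$$

with $U=1$ if $n_j^p=0$ or $\hat q=0$. Computing it amounts to solving a quadratic inequality in $\sqrt u$.

> **Algorithm 1: RIPE**
>
> **Input:** the sample, the label $j$, the class $\mathcal F$, and $\Gamma,T,\delta$.
>
> 1. Choose candidate classifiers from $\mathcal F$ by any procedure, possibly using the sample.
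> 2. Set $\mathcal Z=[0,1]$ if SCAR is assumed for $j$. Otherwise set $\mathcal Z=\{0\}$.
> 3. Compute (4) for each candidate $f$, each $r\in T$, and each distinct sample bin with $z\in\mathcal Z$.
>
> **Output:** the smallest computed value, $\hat\pi_j$.

**Theorem 4.2.** *Let the annotator be $\Gamma$-balanced, with $1\le\Gamma\le\infty$. Let $\mathcal Z=\{0\}$, or let $\mathcal Z=[0,1]$ if SCAR holds for $j$. With probability at least $1-\delta$, simultaneously for all $f\in\mathcal F$, $r\in T$ and $z\in\mathcal Z$,*

$$
\pi_j\le U(f,r,z)\le\bigl(\pi_j+b_j(f,r,z)\bigr)\bigl(1+20\Delta_r(\pi_j,q_j^p(z))\bigr),
\tag{5}
$$

*where the right inequality is asserted when $q_j^p(z)>0$ and $\Delta_r(\pi_j,q_j^p(z))\le1/20$. Hence $\hat\pi_j\ge\pi_j$, and $\hat\pi_j$ satisfies the best of these upper bounds over all candidates.*

The proofs are in Appendices A.1 and A.2. Theorem 4.2 improves on (1) in four respects.

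**It contains (1).** At depth zero, $b_j(f,0,z)=(1-\pi_j)q_j^n(z)/q_j^p(z)$. For a fixed classifier under SCAR, we recover (1) with $c_1=0$ and an absolute constant $c_2$ (Appendix A.3). This needs no balance assumption. The factor $1/q_j^p$ in the stochastic term also improves to $1/\sqrt{q_j^p}$, up to an iterated logarithm.

**It does not need a pure bin.** Suppose $\Gamma=1$, $|Y|\le r$, and $f$ scores every relevant label of an example strictly above every irrelevant one. If $j\in Y$, then $A\subseteq Y$. If $j\notin Y$, then $Y\subseteq A$. By (3), the bias is zero on every bin. The classifier need not know how many labels are relevant, and $Y$ may be random given $x$.

**It does not need SCAR.** The threshold $z=0$ is always allowed, and $q_j^p(0)=1$. For uniform annotation with $|Y|\le k$, we have $s_j\ge\pi_j/k$. With a correctly ranking candidate and $T=\{k\}$, (5) and a Chernoff bound for $n_j^p$ give

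$$
0\le\hat\pi_j-\pi_j\lesssim\sqrt{\frac{k\pi_j\log(\mathcal N/\delta)}n}
\qquad\text{once } n\pi_j\gtrsim k\log(\mathcal N/\delta).
$$

**It covers trained classifiers.** The bound is uniform over $\mathcal F$, so training and prior estimation may share the sample.

### 4.2 Estimation Error Bound

The risk estimator of [4] also relies on SCAR, and its error bound [4, Theorem 4.2] takes the true priors as given. Rank-based pseudo-labels remove both requirements.

Assume $\Gamma=1$ and $|Y|\le k\le c$. Rank the labels by decreasing score, breaking ties by index, and set

$$
\rho_f=\min\{\operatorname{rank}_f(\gamma),k\},
\qquad
\psi_l^f=\rho_f\mathbf 1(l=\gamma)+\mathbf 1(\operatorname{rank}_f(l)<\rho_f).
$$

Since $\sum_l\psi_l^f=2\rho_f-1$, the total bias of these pseudo-labels is

$$
\mathcal B(f)=2\,\mathbb E\rho_f-1-\mathbb E|Y|.
$$

It vanishes for a correct ranking, because the rank of $\gamma$ is then uniform on $\{1,\dots,|Y|\}$. The unknown term $\mathbb E|Y|$ does not depend on $f$, so the bias can be minimized from the observed data.

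Take two independent samples of size $n$. On the first, let $\hat f\in\mathcal F$ minimize the average of $\rho_f$. On the second, let $\hat g$ minimize the average of

$$
\ell_g=\sum_{l=1}^cg^l(x)\bigl(1-2\psi_l^{\hat f}\bigr)
$$

over a class $\mathcal G$ of $[0,1]^c$-valued predictors. As in [4], the risk is $R(g)=\sum_l\mathbb E|g^l(x)-y_l|$. Let $g^\star$ minimize it over $\mathcal G$. With independent uniform signs $\sigma_i$, write $\mathfrak R_n^l=\mathbb E\sup_{g\in\mathcal G}\frac1n\sum_i\sigma_ig^l(x_i)$.

**Theorem 4.3.** *With probability at least $1-\delta$,*

$$
R(\hat g)-R(g^\star)\le2\inf_{f\in\mathcal F}\mathcal B(f)+12k\sqrt{\frac{\log(4\mathcal N/\delta)}n}+4k\sum_{l=1}^c\mathfrak R_n^l+6c\sqrt{\frac{\log(2/\delta)}{2n}}.
$$

The proof is in Appendix A.4.

## 5 Further Analysis

### 5.1 Comparison with PU Estimators

The gains of Theorem 4.2 cannot be obtained by a better analysis of the existing estimators.

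**Proposition 5.1.** *Let annotation be uniform.*

*(a) For each $k\ge2$, there is a distribution with deterministic labels, $|Y|\le k$ and $\pi_1=1/2$, on which the CRISP estimator with $f=\eta$ satisfies $\limsup_n\hat\pi_1\le1/(k+1)$ almost surely. Every bin with $z>0$ is pure, so (1) fails without SCAR.*

*(b) There are two distributions with different $\pi_1$ that satisfy SCAR for every label, share a correctly ranking classifier, and give the same law to $(x,\mathbf 1(\gamma=1))$. Hence no estimator based on that classifier and the PU data of label 1 is consistent for both.*

RIPE has error $O_P(n^{-1/2})$ in all these examples. The proof is in Appendix A.5.

### 5.2 Optimality of the Bias

For $\Gamma<\infty$, define

$$
\bar\eta_j=\eta_j+\sum_{l\ne j}\min(\Gamma\eta_j,\eta_l)\le1,
\qquad
\kappa_j=\operatorname*{ess\,inf}_{x:\eta_j(x)>0}\frac{\bar\eta_j(x)}{\eta_j(x)}.
$$

**Theorem 5.2.** *Fix the law of $(x,\gamma)$ and $\Gamma<\infty$. The values of $\pi_j$ over all compatible $\Gamma$-balanced distributions form exactly the interval $[s_j,\mathbb E\bar\eta_j]$. If SCAR is also imposed for $j$, they form exactly $[s_j,s_j\kappa_j]$. In each case, the right endpoint equals*

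$$
\inf_{f,\;z\in\mathcal Z}\bigl(\pi_j+b_j(f,c-1,z)\bigr),
$$

*where $f$ ranges over all measurable classifiers.*

Thus the bias that survives optimization over $f$ is exactly the part that the data cannot identify. Under SCAR, depth zero gets no lower than $s_j/\operatorname{ess\,sup}\eta_j$, the maximal mixture proportion of [6]. That value results from replacing $\bar\eta_j$ by $1$.

If $Y$ is a function of $x$, balance gives $\bar\eta_j=y_j$, so $\mathbb E\bar\eta_j=\pi_j$. Appendix A.6 proves the theorem and shows that RIPE with slowly growing classes converges to $\mathbb E\bar\eta_j$. It is therefore consistent for every deterministic labeling and every $\Gamma$-balanced annotator.

### 5.3 Optimality of the Rate

Fix $\Gamma<\infty$, $2\le k\le c$, $\pi\in(0,1]$ and $\varepsilon\ge0$. Among the $\Gamma$-balanced distributions with $|Y|\le k$ and $\pi_j\in[\pi/2,\pi]$, consider two models.

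- **General model.** Some $f\in\mathcal F$ has $b_j(f,k,0)\le\varepsilon$. Here we set $q=1$.
- **SCAR model**, for a given $q\in(0,1/2]$. SCAR holds for $j$, and some $f\in\mathcal F$ and $z$ have $q_j^p(z)\ge q$ and $b_j(f,k,z)\le\varepsilon$.

Let $\mathcal E(\mathcal F)$ be the infimum of all $e$ for which some estimator has $\mathbb P(|\hat\pi_j-\pi_j|>e)\le\delta$ throughout the model.

**Theorem 5.3.** *Let $n,M\ge1$, $\delta\le1/8$ and $M/\delta\ge\log_2(2/q)$. In both models, up to absolute constants,*

$$
\sup_{|\mathcal F|\le M}\mathcal E(\mathcal F)\asymp\min\left\{\pi,\ \varepsilon+\sqrt{\frac{\Gamma k\pi\log(M/\delta)}{nq}}\right\}.
$$

The condition on $M/\delta$ is automatic in the general model and is used only for the upper bound. RIPE attains the rate, except in the range where a constant estimate already does. The proof is in Appendix A.7.

## 6 Conclusion

The rank of the revealed label carries information about class-priors that PU reductions discard. Using it gives a guarantee that contains the top-bin theorem, holds without SCAR or a pure bin, and has matching lower bounds. Positive depths require a known finite bound $\Gamma$, which equals one in the standard benchmark protocol. Our results are theoretical: we have not optimized the constants or run experiments.

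## A Appendix

### A.1 Proof of Lemma 4.1

Put $w_l=\mathbb P(\gamma=l\mid x,Y)$. By (2),

$$
\mathbb E[\phi\mid x,Y]=1+\sum_{l\in A}(\Gamma w_j-w_l).
$$

If $j\in Y$, every summand is nonnegative. If $j\notin Y$, the inequality follows from $\phi\ge0$. Substituting $\Gamma=1$ and $w_l=y_l/|Y|$ gives (3). ∎

### A.2 Proof of Theorem 4.2

Write $P$ and $\hat P$ for population and empirical means.

**Lemma A.1.** *Fix $r$, put $B=1+\Gamma r$, and let $g$ range over the functions $\phi^{f,r}\mathbf 1(f^j\ge z)$. For an i.i.d. sample of size $N\le n$ from any distribution and any $\lambda,t>0$, with probability at least $1-4\mathcal Ne^{-t}$, every $g$ satisfies*

$$
|\hat Pg-Pg|\le\lambda(\hat Pg+Pg)+\frac{2Bt}{\lambda N}.
$$

*Proof.* Fix a sign, and set

$$
V=N\sup_g\{\pm(\hat Pg-Pg)-\lambda(\hat Pg+Pg)\},\qquad\mu=\frac{\lambda}{2B}.
$$

Let $g_i$ and $g_i'$ be the values of $g$ on the sample and on an independent copy. Apply Jensen's inequality, swap the paired observations at random, and use Cauchy–Schwarz:

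$$
\mathbb Ee^{\mu V}\le\mathbb E\exp\Bigl(\mu\sup_g\sum_i[\sigma_i(g_i-g_i')-\lambda(g_i+g_i')]\Bigr)\le\mathbb E\exp\Bigl(2\mu\sup_g\sum_i(\sigma_i-\lambda)g_i\Bigr).
$$

Condition on the sample and fix a pattern. The pattern determines the order of the scores and the values $\phi_i\in[0,B]$. In decreasing order of score, every bin is a prefix. The supremum within this pattern is therefore at most

$$
W=\max_{0\le m\le N}\sum_{i\le m}(\sigma_i-\lambda)\phi_i.
$$

We have $\mathbb E_\sigma e^{4\mu(\sigma_i-\lambda)\phi_i}\le e^{8\mu^2\phi_i^2-4\mu\lambda\phi_i}\le1$. The maximal inequality for nonnegative supermartingales gives $\mathbb P_\sigma(e^{2\mu W}\ge u)\le u^{-2}$, so $\mathbb E_\sigma e^{2\mu W}\le2$.

Summing over patterns gives $\mathbb Ee^{\mu V}\le2\mathcal N$. Hence $\mathbb P(V>t/\mu)\le2\mathcal Ne^{-t}$. A union bound over the two signs completes the proof. ∎

**A simultaneous event.** For integers $m\ge1$, put

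$$
L_m=\log\frac{16|T|\mathcal Nm^2}{\delta},\qquad
\alpha_m=\sqrt{\frac{2^mL_m}{n_j^p}},\qquad
\beta_{m,r}=\sqrt{\frac{2^m(1+\Gamma r)L_m}{n\pi_j}}.
$$

Write $q=q_j^p(z)$ and $v=\mathbb E[\phi^{f,r}\mathbf 1(x\in S_z)]$. Lemma 4.1 gives $v\ge\pi_jq$.

If $n_j^p=0$, then $U=1$ and there is nothing to prove. Otherwise, condition on the set of indices with $\gamma_i=j$. The corresponding instances are i.i.d., and each falls in $S_z$ with probability $q$. This follows from SCAR when $\mathcal Z=[0,1]$ and is trivial when $z=0$.

Apply Lemma A.1 to these examples at depth zero with $(\lambda,t)=(\alpha_m,L_m)$. Also apply it, unconditionally, to the full sample at each depth $r\in T$ with $(\lambda,t)=(\beta_{m,r},L_m)$. The total failure probability is at most

$$
\sum_{m\ge1}4(|T|+1)\mathcal Ne^{-L_m}\le\frac\delta2\sum_{m\ge1}m^{-2}<\delta.
$$

Outside the failure event, for all $f,r,z,m$,

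$$
|\hat q-q|\le\alpha_m(\hat q+q+2^{1-m}),
\qquad
|\hat v-v|\le\beta_{m,r}(\hat v+v+\pi_j2^{1-m}).
\tag{6}
$$

For $a\in(0,1]$, let $m(a)=1+\lfloor\log_2(1/a)\rfloor$. Then

$$
2^{1-m(a)}\le2a,\qquad\alpha_{m(a)}+\beta_{m(a),r}\le\Delta_r(\pi_j,a).
\tag{7}
$$

**The left inequality.** We may assume $\hat q>0$. Take $m=m(\hat q)$ and drop the subscripts on $\alpha$ and $\beta$. If $q\le\hat q$, then (6) gives $\hat q-q\le4\alpha\hat q$. So $q\ge(1-4\alpha)\hat q$ in every case.

We claim that $\hat v\ge\pi_j\hat q(1-4\alpha-4\beta)$. This is immediate if $\beta\ge1$ or $\hat v\ge\pi_j\hat q$. Otherwise, (6) gives

$$
\hat v\ge(1-\beta)v-3\beta\pi_j\hat q\ge\pi_j\hat q\,[(1-\beta)(1-4\alpha)-3\beta],
$$

which implies the claim. By (7), $u=\pi_j$ is feasible in (4). Thus $U\ge\pi_j$.

**The right inequality.** Let $\Delta=\Delta_r(\pi_j,q)\le1/20$, and now take $m=m(q)$. As above, (6) gives $\hat q\ge(1-4\alpha)q\ge0.8q$. Since $\pi_j2^{1-m}\le2v$, it also gives

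$$
\hat v\le\frac{1+3\beta}{1-\beta}v\le\frac v{1-4\beta}.
$$

Set $\theta=v/q=\pi_j+b_j(f,r,z)$. It follows that $\hat v/\hat q\le\theta/(1-4\Delta)$.

Next, $L(\hat q)\le L(q/2)\le L(q)+\log4\le\frac32L(q)$. Hence $\Delta_r(u,\hat q)\le\frac32\Delta$ for all $u\ge\pi_j$. Any such $u$ that is feasible in (4) satisfies

$$
u\le\frac\theta{(1-4\Delta)(1-6\Delta)}\le\frac\theta{1-10\Delta}\le\theta(1+20\Delta).\qquad∎
$$

### A.3 Details of the Comparison with Eq. (1)

Take $\mathcal F=\{f\}$, $0\in T$ and $|T|\le2$, and run RIPE at level $\delta/2$. Since $U\le1$, (5) implies $U\le\pi_j+b_j+20\Delta$ whatever the size of $\Delta$.

For $t=\max\{e^2n\pi_j,\log(2/\delta)\}$, the binomial tail bound gives

$$
\mathbb P(n_j^p\ge t)\le(en\pi_j/t)^t\le\delta/2.
$$

Suppose $n_j^p<t$. If $n_j^p<\log(2/\delta)$, then $D\ge1/\sqrt2$ and the upper bound in (1) is trivial for $c_2\ge\sqrt2$. Otherwise $n\pi_j\ge n_j^p/e^2$, and with $q=q_j^p(z^\star)$,

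$$
\Delta_0(\pi_j,q)\le(1+e)\sqrt{\frac{2L(q)}{qn_j^p}}\lesssim D.
$$

The last step uses $qL(q)\lesssim\log(4/\delta)$. This proves (1) for RIPE with $c_1=0$. ∎

### A.4 Proof of Theorem 4.3

If $\operatorname{rank}_f(l)<k$, then $\psi_l^f$ is the pseudo-label (2) for label $l$, with $A$ the set of labels ranked above $l$. Otherwise $\psi_l^f=k\mathbf 1(\gamma=l)$, whose conditional mean is $ky_l/|Y|$. In both cases, $\mathbb E[\psi_l^f\mid x,Y]\ge y_l$.

Condition on the first sample. Since $|g^l-y_l|=y_l+g^l(1-2y_l)$,

$$
R(g)-\mathbb E|Y|-P\ell_g=2\sum_l\mathbb E\bigl[g^l(\psi_l^{\hat f}-y_l)\bigr]\in[0,2\mathcal B(\hat f)].
$$

Therefore

$$
R(\hat g)-R(g^\star)\le2\mathcal B(\hat f)+\sup_g(P-\hat P)(\ell_g-\ell_{g^\star}).
\tag{8}
$$

As $|1-2\psi_l^{\hat f}|\le2k$, symmetrization and contraction bound the mean of the supremum by $4k\sum_l\mathfrak R_n^l$. Also, $|\ell_g-\ell_{g^\star}|\le\sum_l|1-2\psi_l^{\hat f}|\le3c$. By McDiarmid's inequality, the supremum exceeds its mean by at most $6c\sqrt{\log(2/\delta)/(2n)}$ with probability at least $1-\delta/2$.

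On the first sample, the functions $\rho_f-k/2$ lie in $[-k/2,k/2]$ and have at most $\mathcal N$ restrictions. Symmetrization gives, for either sign and all $\mu>0$,

$$
\mathbb E\exp\Bigl(\mu n\sup_f\pm(\hat P-P)\rho_f\Bigr)\le\mathcal Ne^{\mu^2nk^2/2}.
$$

So $\sup_f|(\hat P-P)\rho_f|\le k\sqrt{2\log(4\mathcal N/\delta)/n}$ with probability at least $1-\delta/2$. By the choice of $\hat f$, the difference $\mathcal B(\hat f)-\inf_f\mathcal B(f)$ is at most four times this supremum. Substitute into (8) and use $8\sqrt2\le12$. ∎

### A.5 Proof of Proposition 5.1

(a) Let $x$ take three values with label sets $\{1\}$, $[k]$ and $\{2\}$, and with probabilities $\frac1{2(k+1)}$, $\frac k{2(k+1)}$ and $\frac12$. Then $\pi_1=1/2$ and $s_1=1/(k+1)$. The score $f^l=\eta_l=y_l/|Y|$ is positive exactly on the relevant labels.

The bin $z=1$ has probability $\frac1{2(k+1)}$, and probability $\frac12$ given $\gamma=1$. Its empirical ratio thus converges to $1/(k+1)$. CRISP returns the ratio at the threshold that minimizes the ratio plus a nonnegative penalty. The penalty at $z=1$ tends to zero, which proves the claim.

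(b) Let $x$ be constant, so that SCAR holds, and let $f^2>f^1>f^3$. In the first distribution, $Y=\{1,2\}$ with probability $1/3$. In the second, $Y=\{1,2,3\}$ with probability $1/2$. In both, $Y=\{2\}$ otherwise. The ranking is correct and $s_1=1/6$ in both cases, but the priors are $1/3$ and $1/2$. ∎

### A.6 Proof of Theorem 5.2

**Lemma A.2.** *A measurable function $p_j$ is the posterior of some $\Gamma$-balanced distribution with the given observed law if and only if $\eta_j\le p_j\le\bar\eta_j$ almost surely. The distribution can be chosen with $Y\subseteq\{l:\eta_l(x)>0\}$.*

*Proof.* The lower bound holds because $\gamma\in Y$. For $A^\star=\{l:\eta_l>\Gamma\eta_j\}$, equation (2) gives $\mathbb E[\phi\mid x]=\bar\eta_j$. The upper bound then follows from Lemma 4.1.

Conversely, $Y=\{\gamma\}$ attains $p_j=\eta_j$. To attain $\bar\eta_j$, fix $x$. For $0\le t<\eta_j$, let

$$
Y_t=\{j\}\cup\{l\ne j:\eta_l>\Gamma t\}.
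$$

Give $(Y,\gamma)=(Y_t,j)$ mass $dt$, and give each $(Y_t,l)$ with $l\in Y_t\setminus\{j\}$ mass $\Gamma\,dt$. This assigns total mass $\eta_j$ to $\gamma=j$ and $\min(\Gamma\eta_j,\eta_l)$ to each other $\gamma=l$. Put the remaining mass of $l$ on $(\{l\},l)$. The resulting law is balanced and has $p_j=\bar\eta_j$.

Balance is a system of linear inequalities in the conditional law of $(Y,\gamma)$ given $x$. Mixing the two constructions with an $x$-dependent weight therefore attains every intermediate function. ∎

Integrating the lemma gives the first interval. Under SCAR, $p_j=\kappa\eta_j$, and the lemma permits exactly $1\le\kappa\le\kappa_j$. This gives the second interval.

For $z\in\mathcal Z$, the quantity

$$
\pi_j+b_j=\frac{\mathbb E[\phi\mathbf 1(x\in S_z)]}{\mathbb P(x\in S_z\mid\gamma=j)}
$$

depends only on the observed law. It is at least every compatible prior, and hence at least the right endpoint.

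For the reverse inequality, set $f^l=\mathbf 1(l\in A^\star)$ for $l\ne j$. Set $f^j=\eta_j/(2\Gamma\bar\eta_j)$, with $f^j=0$ where $\eta_j=0$. At depth $c-1$ we have $A=A^\star$, so $z=0$ gives the value $\mathbb E\bar\eta_j$. Under SCAR, take any $\kappa>\kappa_j$ and $z=1/(2\Gamma\kappa)$. The bin $\{\eta_j>0,\ \bar\eta_j\le\kappa\eta_j\}$ has positive probability and gives a value of at most $s_j\kappa$. Let $\kappa\downarrow\kappa_j$. ∎

**Consistency with growing classes.** Consider the $\{0,1\}^c$-valued classifiers with $f^j=0$ whose other coordinates are indicators of finite unions of dyadic cubes. Enumerate them and use the first $n$ as $\mathcal F$ and as the candidates. Take $T=\{c-1\}$, $\mathcal Z=\{0\}$ and $\delta=n^{-2}$.

These classifiers approximate $A^\star$ in probability, and $\phi$ is bounded. Also $n_j^p/n\to s_j$, so $\Delta\to0$. Apply Theorem 4.2 to the compatible distribution with $p_j=\bar\eta_j$, which has the same observed law. The Borel–Cantelli lemma gives $\hat\pi_j\to\mathbb E\bar\eta_j$ almost surely.

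### A.7 Proof of Theorem 5.3

Put $\Lambda=\log(M/\delta)$ and $\omega=\sqrt{\Gamma k\Lambda/(n\pi q)}$. The claimed rate is $\min\{\pi,\varepsilon+\pi\omega\}$.

**Upper bound.** If $\varepsilon>\pi$ or $\omega>1/260$, output $\pi$. Otherwise run RIPE on all of $\mathcal F$ with $T=\{k\}$ at level $\delta/2$. The assumptions give $L(q)\le5\Lambda$.

Balance implies $s_j\ge\pi_j/(\Gamma k)\ge\pi/(2\Gamma k)$. By Chernoff's bound, $n_j^p\ge n\pi/(4\Gamma k)$ except with probability $e^{-ns_j/8}\le\delta/2$. For the classifier and bin in the definition of the model, we then have $\Delta\le4\sqrt{10}\,\omega\le13\omega\le1/20$. Theorem 4.2 bounds the error by $\varepsilon+520\pi\omega$.

**Construction for the lower bound.** Take $j=1$, $B=1+\Gamma(k-1)\ge2$ and $\nu=\min(q,1/2)$. Encode independent bits $\xi_0,\dots,\xi_M$ in $x$, with $\mathbb E\xi_0=\pi$ and $\mathbb E\xi_m=\nu$ for $m\ge1$. If $\xi_0=0$, set $\gamma=2$. If $\xi_0=1$, set

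$$
\eta_1=\frac{1+h}B,\qquad\eta_l=\frac\Gamma B\left(1-\frac h{B-1}\right)\quad(2\le l\le k).
$$

Let $Q_0$ be the observed law with $h=0$. For $1\le m\le M$, let $Q_m$ use

$$
h=h_m=a\,\frac{\xi_m-\nu}{1-\nu},\qquad a=\min\left\{1,\sqrt{\frac{(B-1)\Lambda}{4n\pi q}}\right\}.
$$

These are probability laws because $|h|\le1$. For each of them, $\bar\eta_1=\xi_0\min(1,1+h)$.

Let $f_m$ be the indicator vector of $\{1\}$ when $\xi_0=\xi_m=1$, and of $\{2,\dots,k\}$ otherwise. Take $\mathcal F=\{f_1,\dots,f_M\}$. Then $\phi^{f_m,k}$ equals $1$ on the bin $\{\xi_0=\xi_m=1\}$ and $B\mathbf 1(\gamma=1)$ elsewhere. Under both $Q_0$ and $Q_m$, its conditional mean given $x$ is $\bar\eta_1$.

Use Lemma A.2 to extend these observed laws to balanced distributions with $Y\subseteq[k]$.

- For $Q_0$, take $p_1=\xi_0$. SCAR holds, the prior is $\pi$, and the bias is zero. The bin has $q_1^p=\nu$, so this distribution belongs to the model in either case.
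- For $Q_m$ in the general model, take $p_1=\bar\eta_1$. The bias of $f_m$ is zero, and the prior is $\pi(1-a/2)$.
- For $Q_m$ in the SCAR model, take $p_1=B\eta_1/(1+a)$, which lies in $[\eta_1,\bar\eta_1]$. On the bin of $f_m$ we have $p_1=1$, so the bias is zero. The bin has $q_1^p=q(1+a)$, and the prior is $\pi/(1+a)$.

Every alternative thus belongs to its model and has a prior in $[\pi/2,\pi-\pi a/2]$.

**The stochastic term.** The likelihood ratio is $dQ_m/dQ_0=1+\xi_0h_m\zeta$, where $\zeta=1$ if $\gamma=1$ and $\zeta=-1/(B-1)$ otherwise. Under $Q_0$, given any $x$ with $\xi_0=1$, the variable $\zeta$ has mean zero and variance $1/(B-1)$. The $h_m$ are independent and centered. Hence

$$
\mathbb E_{Q_0}\left[\frac{dQ_m}{dQ_0}\frac{dQ_{m'}}{dQ_0}\right]=1+\chi\mathbf 1(m=m'),
\qquad
\chi=\frac{\pi a^2\nu}{(1-\nu)(B-1)}\le\frac\Lambda{2n}.
$$

The mixture $\bar Q=M^{-1}\sum_{m=1}^MQ_m^n$ therefore satisfies

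$$
\mathbb E_{Q_0^n}\left(\frac{d\bar Q}{dQ_0^n}\right)^2\le1+\frac{e^{n\chi}}M\le1+\delta^{-1/2}.
$$

Suppose an estimator achieves an error $e<\pi a/4$. The event $E=\{\hat\pi_1<\pi-\pi a/4\}$ then has $Q_0^n(E)\le\delta$ and $\bar Q(E)\ge1-\delta$. Cauchy–Schwarz gives $(1-\delta)^2\le\delta+\sqrt\delta$, which is false for $\delta\le1/8$. Since $B-1\ge\Gamma k/2$, we obtain

$$
\mathcal E(\mathcal F)\ge\pi a/4\gtrsim\min\{\pi,\pi\omega\}.
$$

**The bias term.** Let $a'=\min\{\varepsilon/\pi,1/2\}$. Since $1-a'\ge1/B$, Lemma A.2 also extends $Q_0$ with $p_1=(1-a')\xi_0$. This distribution satisfies SCAR. The bias of $f_1$ is $\pi a'\le\varepsilon$ at both $z=0$ and $z=1$, and $q_1^p(1)=\nu$. It therefore belongs to the model in either case.

The two extensions of $Q_0$ have the same observed law, and their priors differ by $\pi a'$. Thus $\mathcal E(\mathcal F)\ge\pi a'/2$. Combining this with the stochastic term completes the proof. ∎
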